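\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[noadjust]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bL}{\boldsymbol{\mathcal{L}}}

\begin{document}

\title{Secretive Coded Caching with Shared Caches:\\ A Proof Using Only XOR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit \emph{secretive coded caching} with shared caches. Each user reads one helper cache and owns a private cache of the size of one file. It must decode the file it requests and, acting alone, learn nothing about the other files. Meel and Rajan (``Secretive Coded Caching With Shared Caches'', IEEE Commun. Lett., 2021) established an achievable rate for this problem through threshold secret sharing over a large finite field. We give a simpler, self-contained proof of their theorem, for every association profile and over its whole memory range. Each share is an explicit XOR of keys and at most one sub-file. Decoding works because each key occurs twice in a suitable sum of shares. Secrecy holds because any change in an unrequested sub-file can be absorbed by the keys. No extension field, matrix or secret sharing theorem is needed. At the corner points, the scheme works with sub-files of a single bit.
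\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{C}{oded} caching, introduced by Maddah-Ali and Niesen \cite{mn}, lets a server satisfy several requests with one transmission, by exploiting content that was cached before the requests were known. Its \emph{secretive} version, due to Ravindrakumar \emph{et al.} \cite{rpkp}, also demands that a user learn nothing about the files it has not requested. Their scheme caches secret shares in place of sub-files, and pads each transmission with a key, as in \cite{stc}.

Meel and Rajan \cite{mr} carried this over to the shared cache network of Parrinello \emph{et al.} \cite{pue}, and derived an achievable rate for every distribution of the users among the helper caches. Their proof builds the shares with a Cauchy matrix, following \cite{ms}, and evaluates the rate through a binomial calculation from \cite{pue}. Peter \emph{et al.} \cite{pnr} obtained the same result as a special case of a construction from placement delivery arrays, with a direct count of the transmissions. More recently, Fang \emph{et al.} \cite{flk} treated dedicated caches with both file and demand privacy. They build the shares with a Vandermonde matrix, and prove privacy from the invertibility of a block triangular map.

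The proofs in \cite{rpkp,mr,pnr,flk} all rest on a \emph{non-perfect}, or ramp, secret sharing scheme. This is an encoding of a file into $F$ shares, each a fraction $1/(F-z)$ of the file in size, such that all the shares determine the file and \emph{any} $z$ of them reveal nothing. The shortest route to the theorem of \cite{mr} that we know from this literature combines the count of \cite{pnr} with Vandermonde shares. It needs a finite field with at least $F$ elements and the nonsingularity of Vandermonde matrices. It then needs a passage from the secrecy of the shares to the secrecy of everything a user sees.

However, a user does not hold an arbitrary set of $z$ shares. It holds the contents of one cache, and only these few sets have to be protected (compare \cite[(7)--(9)]{rpkp}, in the arXiv numbering). We show that they can be protected by plain XOR, with no loss in memory or rate. The contributions of this letter are the following.
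\begin{itemize}
\item We replace the ramp scheme by the one-line encoding \eqref{share}, which is inverted by the one-line identity \eqref{decode}.
\item We prove the secrecy of a user's caches and of the whole broadcast together, by one shift of the keys. This gives a complete proof of \cite[Theorem~1]{mr} that relies on no earlier coding result.
\end{itemize}
The rates are those of \cite{mr}. So is the pattern in which shares and keys are placed and delivered, which goes back to \cite{mn,rpkp,pue}. The count of transmissions is that of \cite{pnr}. What changes is the encoding, and with it the proofs of file recovery and secrecy. The classical ideas behind the encoding are credited in Remark~\ref{rem:origin}.

Section~\ref{sec2} recalls the model. Section~\ref{sec3} gives the scheme and verifies it. The theorem is stated and discussed in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

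\section{Problem Setup}\label{sec2}
We use the model of \cite{mr}, and write $[m]=\{1,\dots,m\}$. A server holds $N$ independent files $W^1,\dots,W^N$ of $B$ bits each, and broadcasts to $K$ users over an error-free link. There are $\Lambda$ helper caches of $MB$ bits each, and every user has a private cache of $B$ bits. There are four phases.
\begin{enumerate}[a)]
\item \textit{Helper Cache Placement Phase:} The server fills the helper caches. It knows neither the demands nor which user will read which cache.
\item \textit{User-to-Cache Assignment Phase:} Every user is attached to one helper cache. The users of cache $\lambda$ are $\cU_\lambda(1),\dots,\cU_\lambda(\cL_\lambda)$. We number the caches so that $\cL_1\ge\dots\ge\cL_\Lambda\ge0$, and call $\bL=(\cL_1,\dots,\cL_\Lambda)$ the \emph{profile}.
\item \textit{User Cache Placement Phase:} The server privately stores keys, independent of the files, in the user caches.
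\item \textit{Delivery Phase:} The demand vector $\mathbf d=(d_1,\dots,d_K)\in[N]^K$ is announced, and the server broadcasts $X_{\mathbf d}$.
\end{enumerate}
The assignment and the demands are public. Let $\cZ_k$ be the contents of the two caches that user $k$ reads. We call $(\cZ_k,X_{\mathbf d})$ the \emph{view} of user $k$. For every $\mathbf d$ and $k$, the view must determine $W^{d_k}$ and must satisfy \emph{perfect secrecy}:
\begin{equation}\label{secrecy}
I(W^{[N]\setminus d_k};\cZ_k,X_{\mathbf d})=0,
\end{equation}
where $W^{[N]\setminus d_k}$ is the tuple of all the other files.

A rate $R$ is \emph{secretively achievable} if, for every $\epsilon>0$ and all large $B$, these requirements can be met with at most $(R+\epsilon)B$ transmitted bits for every $\mathbf d$. The assumptions $N\ge K\ge\Lambda$ of \cite{mr} will not be needed, and demands may repeat.

\section{Proposed Scheme}\label{sec3}
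The idea is visible in a small case.

\emph{Example 1:} Let $\Lambda=4$. Split a file into three equal parts $W_{12},W_{13},W_{23}$, and draw independent uniform keys $V_1,\dots,V_4$ of the same length as the parts. Form the shares
\begin{align*}
S_{12}&=W_{12}\oplus V_1\oplus V_2, & S_{14}&=V_1\oplus V_4,\\
S_{13}&=W_{13}\oplus V_1\oplus V_3, & S_{24}&=V_2\oplus V_4,\\
S_{23}&=W_{23}\oplus V_2\oplus V_3, & S_{34}&=V_3\oplus V_4.
\end{align*}
Each cache stores the three shares that carry its label. Cache~1, for instance, stores $S_{12},S_{13},S_{14}$. These are padded by $V_2,V_3,V_4$ respectively, so they reveal nothing. All six shares give the file, since $W_{ij}=S_{ij}\oplus S_{i4}\oplus S_{j4}$. Thus some sets of three shares do leak, which the ramp scheme of \cite{mr} would forbid. No cache holds such a set.

\subsection{When $t\in\{0,1,\dots,\Lambda-1\}$}\label{sec3A}
Suppose that $t=\frac{\Lambda M}{M+N}$ is an integer, so that $M=\frac{Nt}{\Lambda-t}$. Let $B=\binom{\Lambda-1}{t}F_s$, where $F_s$ is any positive integer. Sub-files, shares, keys and messages are all strings of $F_s$ bits, and adding them means bitwise XOR. All keys are uniform, mutually independent, and independent of the files. The letters $\cA$, $\cT$ and $\cQ$ denote subsets of $[\Lambda]$ of sizes $t-1$, $t$ and $t+1$. We omit the braces around singletons. For $t=0$ there are no sets $\cA$, empty sums are zero, and $\binom{\Lambda-1}{-1}=0$.

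\subsubsection{File encoding}
Pick any one helper cache and call it $c$. Split $W^n$ into $\binom{\Lambda-1}{t}$ sub-files $W^n_\cT$, indexed by the sets $\cT\not\ni c$, and put $W^n_\cT=0$ for $\cT\ni c$. Draw a key $V^n_\cA$ for each $n$ and $\cA$. For every $\cT$, define the share
\begin{equation}\label{share}
S^n_\cT=W^n_\cT\oplus\bigoplus_{i\in\cT}V^n_{\cT\setminus i}.
\end{equation}

\subsubsection{Placement of shares}
Helper cache $\lambda$ stores $S^n_\cT$ for all $n$ and all $\cT\ni\lambda$. This takes $N\binom{\Lambda-1}{t-1}F_s=MB$ bits. Since $c$ is arbitrary, these first two steps do not depend on the assignment of users or on the resulting numbering of the caches.

\subsubsection{Placement of keys}
Once the assignment is known, draw a key $T_{\cQ,j}$ for each $\cQ$ and each $j\in[\cL_{\min\cQ}]$. User $\cU_\lambda(j)$ stores $T_{\cQ,j}$ for all $\cQ\ni\lambda$. These keys exist because $j\le\cL_\lambda\le\cL_{\min\cQ}$. They take $\binom{\Lambda-1}{t}F_s=B$ bits.

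\subsubsection{Transmission of messages}
The broadcast $X_{\mathbf d}$ consists of one message for each key $T_{\cQ,j}$, namely
\begin{equation}\label{message}
x_{\cQ,j}=T_{\cQ,j}\oplus\bigoplus_{\mu\in\cQ:\ j\le\cL_\mu}S^{d_{\cU_\mu(j)}}_{\cQ\setminus\mu}.
\end{equation}

\subsection{Calculation of Rate}\label{sec3B}
The least element $r$ of a set $\cQ$ lies in $[\Lambda-t]$. Exactly $\binom{\Lambda-r}{t}$ sets $\cQ$ have least element $r$, and each of them gives $\cL_r$ messages. The number of messages is therefore
\begin{equation}\label{count}
\sum_{r=1}^{\Lambda-t}\cL_r\binom{\Lambda-r}{t},
\end{equation}
and each has $B/\binom{\Lambda-1}{t}$ bits.

\emph{Example 2:} Take $N=K=M=8$, $\Lambda=4$ and $\bL=(3,2,2,1)$, as in \cite[Example~2]{mr}. Then $t=2$, and with $c=4$ every file is encoded as in Example~1. The sets $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3,4\}$ give three messages each, and $\{2,3,4\}$ gives two. The rate is $11/3$, already for files of three bits.

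\subsection{Proof of Correctness}\label{sec3C}
Let $k=\cU_\lambda(j)$ and $\cQ\ni\lambda$. User $k$ holds the key $T_{\cQ,j}$. Every share in \eqref{message} with $\mu\ne\lambda$ is in its helper cache, because $\lambda\in\cQ\setminus\mu$. So it obtains the remaining term $S^{d_k}_{\cQ\setminus\lambda}$. As $\cQ$ varies, these are all the shares of $W^{d_k}$ that are missing from cache $\lambda$.

To recover a sub-file $W^n_\cT$ from the shares of $W^n$, put $\cQ=\cT\cup c$. Then
\begin{equation}\label{decode}
\bigoplus_{i\in\cQ}S^n_{\cQ\setminus i}=W^n_\cT.
\end{equation}
Indeed, every key on the left has the form $V^n_{\cQ\setminus\{i,i'\}}$ with $i\ne i'$ in $\cQ$. It occurs exactly twice, in $S^n_{\cQ\setminus i}$ and in $S^n_{\cQ\setminus i'}$, and cancels. Moreover, $W^n_{\cQ\setminus i}=0$ for $i\ne c$.

\subsection{Proof of Secrecy}\label{sec3D}
Fix $\mathbf d$ and a user $k=\cU_\lambda(j)$. Add a fixed string $\Delta$ to one sub-file $W^n_\cT$ with $n\ne d_k$. The following two steps hide this change from user $k$.

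\emph{Step 1: if $\lambda\in\cT$, add $\Delta$ to the key $V^n_{\cT\setminus\lambda}$.}

Every share in cache $\lambda$ now has its original value. If $\lambda\notin\cT$, the only share affected is $S^n_\cT$, which is not in that cache. If $\lambda\in\cT$, an affected share in that cache has an index containing both $\cT\setminus\lambda$ and $\lambda$. It is therefore $S^n_\cT$, in which the two additions cancel. The shares of $W^{d_k}$ are also unchanged, since $n\ne d_k$. By Section~\ref{sec3C}, a message whose key user $k$ holds involves only shares of these two kinds. Hence no such message has changed.

\emph{Step 2: add $\Delta$ to the key $T_{\cQ,j'}$ of each message $x_{\cQ,j'}$ that has changed.}

All operations are XORs, so these messages had changed by exactly $\Delta$, and which messages they are does not depend on the values of the files or keys. Each message has its own key. Step~2 thus restores the whole broadcast, and it touches no key held by user $k$.

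The view of user $k$ is now what it was at the start. The two steps add a fixed string to the tuple of all keys, which preserves its uniform distribution. So the view has the same conditional distribution given the changed library as given the original one. Changing one sub-file at a time, we see that this distribution depends on the library only through $W^{d_k}$. That is,
\begin{equation}\label{conditional}
I(W^{[N]\setminus d_k};\cZ_k,X_{\mathbf d}\mid W^{d_k})=0.
\end{equation}
Since the files are independent, the chain rule gives $I(W^{[N]\setminus d_k};W^{d_k},\cZ_k,X_{\mathbf d})=0$, and \eqref{secrecy} follows.

\section{Main Results}\label{sec4}
The following is \cite[Theorem~1]{mr}, with the last sentence added.

\begin{thm}\label{main}
Consider $N$ independent files, $K$ users with private caches of normalized size $1$, and $\Lambda$ helper caches of normalized size $M$. For every profile $\bL$, if $t=\frac{\Lambda M}{M+N}\in\{0,1,\dots,\Lambda-1\}$, then the rate
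\begin{equation}\label{rate}
R^s(\bL)=\frac{\sum_{r=1}^{\Lambda-t}\cL_r\binom{\Lambda-r}{t}}{\binom{\Lambda-1}{t}}
\end{equation}
is secretively achievable. So is the lower convex envelope of these corner points, at every $M\in[0,N(\Lambda-1)]$. XOR is the only operation needed, and at a corner point the rate is attained exactly whenever $\binom{\Lambda-1}{t}$ divides $B$.
\end{thm}
\begin{IEEEproof}
Section~\ref{sec3} attains the corner point $(M_t,R_t)$ with parameter $t$ whenever $\binom{\Lambda-1}{t}$ divides $B$. The rest is memory sharing. A corner point, or a point of the envelope, can be written as
\[
(M,R)=\alpha_1(M_{t_1},R_{t_1})+\alpha_2(M_{t_2},R_{t_2})
\]
with $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2=1$. Given any $B$, cut each file into three parts. For $i=1,2$, the length of part $i$ is $\alpha_iB$ rounded down to a multiple of $\binom{\Lambda-1}{t_i}$. The third part then has fewer than $2^\Lambda$ bits. Run the scheme on the nonempty parts with parameters $t_1$, $t_2$ and $0$ respectively, using independent keys.

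Each helper cache stores at most $MB$ bits, each user cache stores $B$ bits, and at most $RB+2^\Lambda K$ bits are sent. Users decode part by part. Section~\ref{sec3D} applies unchanged, because its two steps act within the part that contains the altered sub-file.
\end{IEEEproof}

\begin{rem}
For $\Lambda=K$ and $\bL=(1,\dots,1)$ there is one message for each $\cQ$. The rate is $\binom{K}{t+1}/\binom{K-1}{t}=\frac{K}{t+1}$, with total memory $\frac{Nt}{K-t}+1$ per user. So the memory-rate pairs of the general centralized scheme of \cite{rpkp} are also attained by XOR alone.
\end{rem}

\begin{rem}
The Cauchy matrix of \cite{mr} needs a field with at least $2\binom{\Lambda}{t}$ elements, and hence sub-files of at least $1+\log_2\binom{\Lambda}{t}$ bits. Here one bit suffices. By \eqref{decode}, a sub-file is recovered from the shares with $t$ XORs.
\end{rem}

\begin{rem}
For $t\ge1$, the encoding \eqref{share} draws $\binom{\Lambda}{t-1}$ keys per file, whereas \cite{mr} draws $\binom{\Lambda-1}{t-1}$. The surplus occupies no cache memory, and serves only to make Step~1 the same for all caches. It can be removed by setting $V^n_\cA=0$ whenever $c\in\cA$. With or without this change, given the library, the shares $S^n_\cT$ with $c\in\cT$ are independent and uniform, each being padded by its own key $V^n_{\cT\setminus c}$. Together with the library, they determine the other shares through \eqref{decode}. The joint distribution of files and shares is therefore the same in both versions.
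\end{rem}

\begin{rem}\label{rem:origin}
The algebra behind the encoding is classical. The sums in \eqref{share} and \eqref{decode} are consecutive coboundary maps $\delta$, modulo $2$, of the simplex with vertex set $[\Lambda]$. The cancellation of the keys is the identity $\delta\circ\delta=0$, and Step~1 uses the fact that a simplex is a cone with any of its vertices as apex. Hiding a message in a random element of a coset is the coset coding of Ozarow and Wyner \cite{ow}. Keys that cancel in pairs are familiar from Chaum's protocol \cite{chaum}, and parity relations of the shape \eqref{decode} occur in determinant codes for distributed storage \cite{em,ekm}. For $\Lambda=2$ and $t=1$, \eqref{share} is the pair $(W\oplus V,V)$ used in the examples of \cite{rpkp,mr}. We are not aware of an earlier use of \eqref{share}, for general $\Lambda$ and $t$, in secretive coded caching.
\end{rem}

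\section{Conclusion}\label{sec5}
We have proved the achievability theorem of Meel and Rajan without threshold secret sharing. It suffices to protect the sets of shares that the caches actually hold, and the XOR encoding \eqref{share} does so at the same memory and rate. We make no claim about the optimality of these rates or about colluding users. The argument relies on the shares being indexed by subsets of the caches. It would be of interest to know which of the other placement delivery arrays used in \cite{pnr} admit such a binary encoding.

\end{document}
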